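# A short proof of the guarantees for private contrastive explanations of clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Vetzler, Kraus and Vullikanti showed that a single privacy budget suffices to give every agent a contrastive explanation of a $(k,p)$-clustering, with the accuracy of private clustering itself. Their proof invokes two substantial theorems: the private coreset of Ghazi, Kumar and Manurangsi, and the dimension reduction of Makarychev, Makarychev and Razenshteyn. We prove the same privacy, running time and utility bounds using neither. The coreset is built by a five-line recursion on noisy grid counts and analyzed by a greedy matching. The only external tools are the Laplace mechanism and a chi-squared tail bound. A short reduction also replaces the two special-purpose algorithms for clustering with a fixed center.

## 1 Introduction

The $k$-median and $k$-means objectives are standard ways to decide where shared facilities should go. When a county uses them to place $k$ clinics, a resident may ask why there is no clinic at a site $z$ that she prefers. A *contrastive explanation* answers with a number: the increase in total cost when one center is required to be at $z$.

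This number depends on the other residents' locations, which may be sensitive. Running a differentially private algorithm afresh for each resident would exhaust the privacy budget. Nguyen et al. [13] instead project the data to a low dimension, build one private coreset, and answer every request from it. Their main theorem [13, Theorem 3] bounds the cost reported for agent $i$, with probability $1-\beta$, by
$$w''(1+\alpha)\,OPT_i+w''\,O_{p,\alpha}\!\big((k/\beta)^{O_{p,\alpha}(1)}\operatorname{polylog}(n/\beta)/\epsilon\big).$$
Here $OPT_i$ is the optimum with the requested center, and $w''$ is the approximation factor of a non-private fixed-center algorithm.

Most of the work behind this bound lies in the cited theorems of [8] and [12]. We ask: *can the bound be proved directly, from first principles?*

**Our contributions.**

1. We prove the main theorem of [13], together with its privacy and running time guarantees, for every $p\ge1$ (Theorems 1–3). The mechanism follows [13], with a new implementation of the coreset subroutine. The utility proof has three short steps: a matching, a volume count and Markov's inequality.
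2. We obtain the fixed-center factors from one reduction to ordinary clustering. This replaces the LP rounding and local search analyses of [13], and lowers their factors $8$ and $25+\gamma$ to $6+\gamma$ and $6.4$.
3. The reported cost is measured on noisy projected data, so it could fall below $OPT_i$. In the Appendix we show that it cannot fall far below (Theorem 4). This proof is also self-contained, and Theorems 1–3 do not depend on it.

## 2 Related Work

Ghazi et al. [8] build their coreset in stages. They find candidate centers by a private densest-ball search, compute a rough private clustering, and refine it with lattice-based covers. Dupré la Tour et al. [6] privatize a greedy algorithm and then boost its approximation factor. Our coreset needs no preliminary clustering.

Closest to our construction is the private net tree of Chang et al. [3] for $k$-means. They search at each level for the number of nodes to expand, and charge the resulting error to a lower bound on the optimum. Our matching makes both steps unnecessary. We share with them the observation that few cells of any scale lie near $k$ centers, which goes back to non-private coresets such as [9].

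Noisy counts on a hierarchical partition are also used in PrivTree [14] and in the synthetic data of He et al. [10]. Bottom-up matching in a quadtree is a familiar way to bound the earth mover's distance [11].

Makarychev et al. [12] prove that a random projection preserves the costs of all partitions simultaneously. They, and Charikar and Waingarten [4], point out that bounding one fixed solution is easy. Lemma 3 is that easy direction, and it is all the main theorem needs.

Our Appendix follows the plan of [12]: isolate the distorted pairs, lift centers by a robust Kirszbraun argument, and route outliers through optimal centers. We shorten it by weighting points by their share of the optimal cost, as in the sensitivity sampling of [4]. This removes the random-graph theorem of [12]. Finally, pinning a center by giving it a large weight, as in Lemma 4, is folklore.

## 3 Preliminaries

The dataset $X=(x_1,\dots,x_n)$ lies in the unit ball of $\mathbb R^d$, and $n\ge2$ is public. Agent $i$ requests a location $z_i\in\mathbb R^d$, chosen before the mechanism runs. Fix $p\ge1$, $\alpha\in(0,1]$, $\beta\in(0,1/2]$ and $\epsilon\in(0,1]$. Remark 2 treats larger $\epsilon$.

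**Definition 1 ($(k,p)$-clustering).** For a multiset $P$ and a set of centers $C$, let
$$\operatorname{cost}_P(C)=\sum_{x\in P}\operatorname{dist}(x,C)^p,\qquad \Phi_P(C)=\operatorname{cost}_P(C)^{1/p}.$$
Let $OPT_0$ be the minimum of $\operatorname{cost}_X(C)$ over $|C|\le k$. For $i\ge1$, let $OPT_i$ be the same minimum subject to $z_i\in C$.

As in [13], we are given two non-private polynomial-time algorithms. NonPrivateApprox is a $w'$-approximation for $(k,p)$-clustering. NonPrivateApproxFC is a $w''$-approximation when one center is prescribed, where $w'\le w''$.

**Privacy model.** Two datasets are neighbors if one is obtained from the other by replacing a point.

**Definition 2.** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(X)\in S]\le e^\epsilon\Pr[\mathcal M(\tilde X)\in S]$ for all neighbors $X,\tilde X$ and all events $S$. For a set $I$ of agents, it is $\epsilon$-$I$-exclusion DP if this holds whenever the replaced point belongs to an agent outside $I$.

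We use three basic facts [7]. Adding independent Laplace noise of scale $s/\epsilon$ to a vector of $\ell_1$-sensitivity $s$ is $\epsilon$-DP. Post-processing preserves privacy. Budgets add under composition.

**Random projections.** Let $G$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries. For every $v\in\mathbb R^d$ and $s>0$,
$$\Pr\Big[\big|\|Gv\|-\|v\|\big|>s\|v\|\Big]\le2e^{-ms^2/2}.\tag{1}$$
Indeed, the chi-squared Chernoff bound for the tail of $\|Gv\|/\|v\|$ beyond $u=1\pm s>0$ is $(u^2e^{1-u^2})^{m/2}$, and $\ln u\le u-1$. The normalized orthogonal projection used in [13] obeys the same bound [5, Lemma 2.2]. We use only linearity and (1), so either choice of $G$ works.

## 4 The Mechanism

Let $\kappa$ be a sufficiently large constant depending only on $p$ and $\alpha$, and set
$$\tau=\frac{\alpha}{10p},\qquad m=\Big\lceil\kappa\ln\frac k\beta\Big\rceil,\qquad R=2+\sqrt{2\ln\frac{8n}\beta},$$
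$$L=\lceil\log_2n\rceil,\qquad \eta=\frac{4L}\epsilon\ln\frac{4nL2^m}\beta .$$

> **Algorithm 1: PrivateExplanation**
> 1. Draw $G$. Let $X'=(x'_1,\dots,x'_n)$ with $x'_j=Gx_j$.
> 2. $Y\gets\mathrm{Fill}(\text{root})$.
> 3. $f_0\gets\operatorname{cost}_Y(\mathrm{NonPrivateApprox}(Y,k))$.
> 4. For each agent $i$, $f_i\gets\operatorname{cost}_Y(\mathrm{NonPrivateApproxFC}(Y,k,Gz_i))$.
> 5. Publish $f_0$ and centers $c_1,\dots,c_k\in\mathbb R^d$. Send $f_i-f_0$ to agent $i$.

> **Algorithm 2: Fill$(Q)$**
> 1. If $Q$ is the root, $N_Q\gets n$. Otherwise $N_Q\gets\lceil n_Q+\xi_Q-\eta\rceil$.
> 2. If $N_Q\le0$, return the empty multiset.
> 3. $Y_Q\gets$ the multiset union of $\mathrm{Fill}(Q')$ over the children $Q'$ of $Q$.
> 4. While $|Y_Q|<N_Q$, add a copy of the midpoint of $Q$ to $Y_Q$.
> 5. Return $Y_Q$.

The components are as follows.

- **Cells.** The root is the cube $[-R,R)^m$, of diameter $D=2R\sqrt m$. A cell of depth less than $L$ splits into $2^m$ equal half-open cubes, its children. Cells of depth $L$ have no children and have diameter at most $D/n$.
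- **Counts.** $n_Q$ is the number of points of $X'$ in $Q$. The $\xi_Q$ are independent Laplace variables of scale $4L/\epsilon$, drawn when needed. The shift by $\eta$ makes $N_Q$ an underestimate with high probability.
- **Cutoff.** If Fill makes more than $1+nL2^m$ calls or creates more than $n$ points, we stop it and let $Y$ be $n$ copies of the origin. This serves only to bound the worst-case time.
- **Reported costs.** $f_0$ and $f_i$ are the numbers called $\operatorname{cost}(S_\epsilon)$ and $\operatorname{cost}(S^{(i)}_\epsilon)$ in [13], where they are also measured on the coreset. We do not shrink the data to the unit ball, so there is no scaling to undo.
- **Centers.** Line 5 may compute the centers by any polynomial-time procedure that is $\epsilon/2$-DP for fixed $(G,Y)$, such as DimReverse in [13]. The reported costs do not depend on this step.

**Theorem 1 (Privacy).** *The published output is $\epsilon$-DP. Let $I$ be any set of agents whose requests do not depend on data outside $I$. Then the published output together with $(f_i)_{i\in I}$ is $\epsilon$-$I$-exclusion DP.*

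*Proof.* Fix $G$. Replacing a point changes at most two counts at each depth $1,\dots,L$, each by one. So the full vector $(N_Q)$ is $\epsilon/2$-DP, and $Y$ is a function of it. The centers use another $\epsilon/2$. Everything else is computed from $G$, $Y$ and the requests of $I$. ∎

**Running Time Analysis.**

**Theorem 2.** *Algorithm 1 runs in time $(k/\beta)^{O_{p,\alpha}(1)}\operatorname{poly}(nd)$.*

*Proof.* Projection takes time $O(ndm)$. By the cutoff, Fill takes time $\operatorname{poly}(n,2^m)$, and $2^m=(k/\beta)^{O_{p,\alpha}(1)}$. What remains is line 5 and $n+1$ polynomial-time calls on $n$ points. ∎

**Utility Analysis.** We view $Y$ as the result of moving the points of $X'$, and show that few points leave any one cell. It follows that, for any $k$ centers, almost every point moves little compared with its distance to those centers.

By (1) and a union bound, all of $X'$ lies in the root with probability at least $1-\beta/4$. In the next two lemmas, fix a $G$ for which it does.

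**Lemma 1 (Few points leave a cell).** *With probability at least $1-\beta/4$, the points of $Y$ can be listed as $y_1,\dots,y_n$ so that, for every cell $Q$,*
$$\#\{j:\ x'_j\in Q,\ y_j\notin Q\}\le2\eta .$$

*Proof.* Nonempty cells have at most $nL2^m$ children in total. With probability at least $1-\beta/4$, each of these children has $|\xi_Q|\le\eta$, and hence
$$n_Q-2\eta\le N_Q\le n_Q.\tag{2}$$
The root satisfies (2) as well. An empty cell satisfying (2) returns at line 2. By induction on depth, Fill therefore visits only the root and children of nonempty cells, and (2) holds at every visited cell.

Whenever line 4 creates a point for a cell $Q$, match it to an unmatched point of $X'$ in $Q$. Such a point exists: the points of $Q$ matched so far are exactly the partners of $Y_Q$, and $|Y_Q|<N_Q\le n_Q$. Thus the cutoff is never reached, and the root completes a perfect matching. Let $y_j$ be the partner of $x'_j$.

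If $Q$ is visited, at least $N_Q\ge n_Q-2\eta$ of its points have partners in $Q$. If $Q$ is not visited, it lies in a visited cell $P$ with $N_P\le0$, so $n_Q\le n_P\le2\eta$. ∎

Put $T=2\eta kL(13/\tau)^m$ and $\Delta=D(1+T^{1/p})$.

**Lemma 2 (Coreset).** *On the event of Lemma 1, every set $C\subset\mathbb R^m$ of at most $k$ centers satisfies*
$$|\Phi_Y(C)-\Phi_{X'}(C)|\le\tau\,\Phi_{X'}(C)+\Delta .$$

*Proof.* Call $j$ *exceptional* if $\|x'_j-y_j\|>\tau\operatorname{dist}(x'_j,C)+D/n$. For such a $j$, the depth-$L$ cell of $x'_j$ does not contain $y_j$. Let $Q$ be the largest cell containing $x'_j$ but not $y_j$, and let $\delta$ be its diameter. The parent of $Q$ contains both points, so $\tau\operatorname{dist}(x'_j,C)<2\delta$. Hence $Q$ lies in a ball of radius $3\delta/\tau$ around a point of $C$.

That ball has volume at most $(2\pi e/m)^{m/2}(3\delta/\tau)^m$, while $Q$ has volume $(\delta/\sqrt m)^m$. Since $3\sqrt{2\pi e}<13$, there are at most $k(13/\tau)^m$ possible cells $Q$ at each of the $L$ depths. By Lemma 1, at most $T$ indices are exceptional.

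No point moves farther than $D$, so the triangle inequality in $\ell_p$ gives
$$|\Phi_Y(C)-\Phi_{X'}(C)|\le\Big(\sum_j\|x'_j-y_j\|^p\Big)^{1/p}\le\tau\,\Phi_{X'}(C)+\frac Dn\,n^{1/p}+DT^{1/p}.\qquad∎$$

Now fix $i\in\{0,\dots,n\}$ and a solution $A$ attaining $OPT_i$, chosen independently of $G$. Let $a_j\in A$ be a center nearest to $x_j$, and put
$$r_j=\|x_j-a_j\|,\qquad e_j=\max\{0,\ \|Gx_j-Ga_j\|-(1+\tau)r_j\}.$$

**Lemma 3 (Projecting one solution).** *With probability at least $1-\beta/4$ we have $\sum_je_j^p\le\tau^p\,OPT_i$, and consequently $\Phi_{X'}(GA)\le(1+2\tau)\,OPT_i^{1/p}$.*

*Proof.* By (1), $\Pr[e_j>sr_j]\le2e^{-m\tau^2/2}e^{-s^2/2}$ for all $s>0$. Integrating gives $\mathbb E\,e_j^p\le O_p(e^{-m\tau^2/2})\,r_j^p$, which is at most $(\beta/4)\tau^pr_j^p$ for large $\kappa$. Sum over $j$ and apply Markov's inequality. The second claim follows from $\operatorname{dist}(x'_j,GA)\le(1+\tau)r_j+e_j$. ∎

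Let $t=(2\Delta/\tau)^p$. Since $(13/\tau)^m=(k/\beta)^{O_{p,\alpha}(1)}$ and $D^2=O(m\log(n/\beta))$,
$$t=O_{p,\alpha}\!\big((k/\beta)^{O_{p,\alpha}(1)}\log^{3+p/2}(n/\beta)/\epsilon\big).$$

**Theorem 3 (Utility of explanations).** *For each agent $i$, with probability at least $1-\beta$,*
$$f_i\le w''(1+\alpha)\,OPT_i+w''t .$$
*The same holds for $i=0$ with $w'$ in place of $w''$.*

*Proof.* With probability at least $1-3\beta/4$, $X'$ lies in the root and the events of Lemmas 1 and 3 hold. The set $GA$ is feasible for the problem that defines $f_i$, so $f_i\le w''\,\Phi_Y(GA)^p$, with $w'$ if $i=0$. By Lemmas 2 and 3,
$$\Phi_Y(GA)\le(1+\tau)(1+2\tau)\,OPT_i^{1/p}+\Delta .$$
For $a,b\ge0$, considering the cases $b\le\tau a$ and $b>\tau a$ shows that
$$(a+b)^p\le(1+\tau)^p\big(a^p+(b/\tau)^p\big).\tag{3}$$
Therefore $\Phi_Y(GA)^p\le e^{4p\tau}OPT_i+t\le(1+\alpha)\,OPT_i+t$. ∎

This completes the proof of the main theorem of [13].

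*Remark 1 (other coresets).* The last proof uses $Y$ only through the coreset inequality at the single set $GA$. So it also applies if one keeps the subroutine of [8] and its coreset guarantee, and the theorem of [12] is still not needed.

*Remark 2 (large budgets).* For $\epsilon>1$, take $L=\lceil\log_2(n\epsilon)\rceil$. The term $D/n$ in Lemma 2 becomes $D/(n\epsilon)$ and contributes $O_{p,\alpha}(D^p/\epsilon)$ to $t$. If $2\eta<1$, no point leaves any cell, so $T$ may be replaced by $0$. If $2\eta\ge1$, then $\epsilon\le8L\ln(4nL2^m/\beta)$, which forces $L=O(\log(nm/\beta))$. In both cases the bound on $t$ is unchanged. The running time gains a factor polynomial in $\log\epsilon$.

The Appendix proves the following complement to Theorem 3.

**Theorem 4 (Lower bound).** *For each $i\in\{0,\dots,n\}$, with probability at least $1-\beta$, the bound of Theorem 3 holds and also $f_i\ge(1-\alpha)\,OPT_i-t$.*

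This recovers the positivity of explanations [13, Lemma 2]. Run the mechanism with $\alpha/3$ in place of $\alpha$. Since $(1-\alpha/3)(1+\alpha)\ge1+\alpha/3$, the condition $OPT_i\ge w''(1+\alpha)OPT_0+4w''t$ implies $f_i>f_0$ with probability at least $1-2\beta$.

**Approximation Ratios.** It remains to supply NonPrivateApproxFC. One reduction handles every $p$.

**Lemma 4 (Fixing a center).** *For every constant $\gamma\in(0,1]$, a polynomial-time $w'$-approximation for $(k,p)$-clustering yields a polynomial-time $(1+\gamma)w'$-approximation with a prescribed center $z$.*

*Proof.* Given $n$ points $Y$, add $M=\lceil n(2p/\gamma)^p\rceil$ copies of $z$ and run the given algorithm to obtain $S$. Move the center of $S$ nearest to $z$ onto $z$, and call the result $S'$.

Let $B$ be $w'$ times the fixed-center optimum of $Y$. A solution containing $z$ pays nothing for the copies, so $\operatorname{cost}_Y(S)+M\operatorname{dist}(z,S)^p\le B$. Hence
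$$\Phi_Y(S')\le\Phi_Y(S)+n^{1/p}\operatorname{dist}(z,S)\le\Big(1+\frac\gamma{2p}\Big)B^{1/p}.$$
Finally, $(1+\gamma/(2p))^p\le e^{\gamma/2}\le1+\gamma$. ∎

The proof works in any metric space, and for any set of permitted centers that includes $z$.

### 4.1 NonPrivateApproxFC for $k$-median

For every constant $\gamma>0$, metric $k$-median has a polynomial-time $(3+\gamma)$-approximation [2]. After rescaling $\gamma$, Lemma 4 gives the same factor with a fixed center, where [13] obtains $8$.

In Euclidean space, moving each optimal center to its nearest input point at most doubles the cost. So the algorithm of [2] has factor $6+\gamma$ against arbitrary centers, and Lemma 4 applies again.

**Corollary 1.** *For $p=1$ and every constant $\gamma>0$, Theorem 3 holds with $w''=6+\gamma$.*

### 4.2 NonPrivateApproxFC for $k$-means

Euclidean $k$-means has a polynomial-time $6.358$-approximation in every dimension [1]. Lemma 4 then gives the following in place of the factor $25+\gamma$ of [13].

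**Corollary 2.** *For $p=2$, Theorem 3 holds with $w''=6.4$.*

## 5 Conclusions

The accuracy of private contrastive explanations follows from one property of underestimated counts: they can be filled from the bottom up so that few points leave any cell. Beyond this, it suffices to project a single solution and to reduce the fixed-center problem to the ordinary one. Any better algorithm for ordinary clustering therefore improves the explanations automatically.

## A Additional proofs for the mechanism

We prove Theorem 4 by lifting any low-dimensional solution back to $\mathbb R^d$. Keep $A$, $a_j$, $r_j$ and $e_j$ from Lemma 3. We may assume $OPT_i>0$, since otherwise the lower bound is trivial.

Let $V$ consist of the data points and the centers in $A$, treated as distinct elements even if they coincide. Give $x_j$ the weight $\mu(x_j)=r_j^p/OPT_i$ and put $r(x_j)=r_j$. Give each $a\in A$ the weight $\mu(a)=1$ and put $r(a)=0$. The total weight is at most $k+1$.

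Write $u\sim v$ if the pair is *distorted*, meaning $\big|\|Gu-Gv\|-\|u-v\|\big|>\tau\|u-v\|$. Let $\theta=\tau^{p+6}/(1025k)$. By (1), for large $\kappa$, the sum over ordered pairs satisfies
$$\mathbb E\sum_{u\sim v}\mu(u)\mu(v)\le2(k+1)^2e^{-m\tau^2/2}\le\beta\theta^2/4 .$$
So with probability at least $1-\beta$, this sum is at most $\theta^2$ and the events used in Theorem 3 hold. We assume both from now on.

Call $u$ *good* if $\mu\{v:v\sim u\}\le\theta$. The elements that are not good have total weight at most $\theta$. Since centers have weight $1>\theta$, every center is good, and no good element forms a distorted pair with a center.

**Lemma 5 (Lifting a center).** *Let $c'\in\mathbb R^m$ and $\rho(v)=\|Gv-c'\|+\tau r(v)$. There is $c\in\mathbb R^d$ such that $\|v-c\|\le(1+3\tau)\rho(v)$ for all $v\in V$ outside a set of weight at most $\tau^p/k$. If $i\ge1$ and $c'=Gz_i$, we may take $c=z_i$.*

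*Proof.* If $c'=Gu$ for a good $u$, take $c=u$. Only the elements $v\sim u$ can fail, and they have weight at most $\theta$. This covers the case $c'=Gz_i$.

Otherwise $\rho>0$ on good elements, and all sums below range over good elements. For good $u$ and $v$, let $a\in A$ be a center at distance $r(u)$ from $u$. Neither $(a,u)$ nor $(a,v)$ is distorted, so
$$\|u-v\|\le r(u)+2\|Ga-Gv\|\le4r(u)+2\|Gu-Gv\|\le\frac4\tau\big(\rho(u)+\rho(v)\big).$$
With $\sigma=(1-\tau)^{-2}$ and $K=32/\tau^2$, every pair of good elements therefore satisfies
$$\|u-v\|^2\le\sigma\|Gu-Gv\|^2+K\big(\rho(u)^2+\rho(v)^2\big)\mathbf 1[u\sim v].\tag{4}$$

Choose $c$ to minimize the differentiable, coercive function
$$H^2=\sum_v\mu(v)h(v)^2,\qquad\text{where } h(v)=\max\Big\{0,\ \frac{\|v-c\|^2}{\rho(v)^2}-\sigma\Big\}.$$
We claim that $H\le K\sqrt\theta$. Suppose $H>0$, and put $\lambda(v)=\mu(v)h(v)/\rho(v)^2$ and $W=\sum_v\lambda(v)>0$. The gradient vanishes at $c$, so $\sum_v\lambda(v)(v-c)=0$.

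For any vectors $q_v$,
$$\sum_{u,v}\lambda(u)\lambda(v)\|q_u-q_v\|^2=2W\sum_v\lambda(v)\|q_v\|^2-2\Big\|\sum_v\lambda(v)q_v\Big\|^2 .$$
Multiply (4) by $\lambda(u)\lambda(v)$ and sum. Apply the identity with $q_v=v-c$ on the left and with $q_v=Gv-c'$ on the right. This gives
$$W\sum_v\lambda(v)\big(\|v-c\|^2-\sigma\rho(v)^2\big)\le K\sum_u\lambda(u)\sum_{v\sim u}\mu(v)h(v).$$
The left side equals $WH^2$. By Cauchy–Schwarz, each inner sum on the right is at most $\sqrt\theta\,H$. The claim follows.

The good elements with $h(v)>\tau$ thus have weight at most $H^2/\tau^2\le1024\,\theta/\tau^6$. Together with the elements that are not good, they have weight at most $\tau^p/k$. Every other $v$ satisfies $\|v-c\|^2\le(\sigma+\tau)\rho(v)^2\le(1+3\tau)^2\rho(v)^2$. ∎

*Proof of Theorem 4.* Let $C'$ be the computed solution, so that $f_i=\operatorname{cost}_Y(C')$. Lift each of its centers by Lemma 5 to obtain a set $C$ that is feasible for $OPT_i$. The union $E$ of the excluded sets has weight at most $\tau^p<1$. Hence $E$ contains no center of $A$, and $\sum_{x_j\in E}r_j^p\le\tau^p\,OPT_i$.

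If $x_j\notin E$, then
$$\operatorname{dist}(x_j,C)\le(1+3\tau)\big(\operatorname{dist}(x'_j,C')+\tau r_j\big).$$
If $x_j\in E$, we pass through $a_j\notin E$:
$$\operatorname{dist}(x_j,C)\le r_j+(1+3\tau)\operatorname{dist}(Ga_j,C')\le(1+3\tau)\big(\operatorname{dist}(x'_j,C')+3r_j+e_j\big).$$
Taking $\ell_p$-norms and using Lemma 3,
$$OPT_i^{1/p}\le\Phi_X(C)\le(1+3\tau)\big(\Phi_{X'}(C')+5\tau\,OPT_i^{1/p}\big).$$
So $\Phi_{X'}(C')\ge(1-8\tau)\,OPT_i^{1/p}$, and Lemma 2 gives $f_i^{1/p}+\Delta\ge(1-9\tau)\,OPT_i^{1/p}$. By (3) and Bernoulli's inequality,
$$f_i+t\ge\Big(\frac{1-9\tau}{1+\tau}\Big)^pOPT_i\ge(1-10\tau)^p\,OPT_i\ge(1-\alpha)\,OPT_i.\qquad∎$$
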